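\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newcommand{\X}{\mathbf{X}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}

\begin{document}

\title{A Proof by Substitution of Double Robustness for the Weighted Average Treatment Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted average treatment effect (WATE) compares two treatments in a population described by a target function. Tao and Fu showed that it has a doubly robust estimator when the target function is linear in the propensity score. Existing proofs either calculate the mean of the estimator separately under each working model, or rearrange its bias into a product of errors. In this paper, we give a proof that needs neither calculation. The summand of the estimator is affine in the treatment and in the counterfactual outcomes, so its conditional mean is obtained by substituting their conditional means, and double robustness can then be read off. The same proof covers a correctly specified target function and leads to the accompanying efficiency comparison. We also justify the passage from expectations to estimators, which the original proof leaves implicit.
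\end{abstract}

\section{Introduction}

A treatment is often studied in one population and intended for another. Reweighting the covariate distribution by a target function $h$ leads to the weighted average treatment effect (WATE) \cite{hirano,li}. With $\pi$ denoting the propensity score, the choices $h=1$, $h=\pi$ and $h=1-\pi$ give the average treatment effect (ATE), the effect for the treated (ATT) and the effect for the control (ATC). An estimator is doubly robust if one correct working model, for either the propensity score or the conditional mean of the outcome, makes it consistent. For the ATE, this is achieved by adding an augmentation term to inverse probability weighting (IPW), which gives the AIPW estimator \cite{rrz}. When $h$ involves $\pi$, a wrong propensity score model also distorts the target population. The main theorem of Tao and Fu \cite[Theorem 3]{taofu} nevertheless provides a doubly robust estimator for every $h=a+b\pi$.

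Two kinds of proof are in use. The first splits the estimator into a regression term and a weighted residual term, and finds the mean of each under each of the two models. This is the route of Tao and Fu, and of Matsouaka and Zhou \cite[Appendix A.2.3]{mz}. The second, which is the shortest we know, subtracts the estimand and factors the difference into a propensity score error times an outcome error (e.g., \cite{ld} for the ATE and \cite[Chapters 12 and 13]{ding} for the ATE and ATT). Its general form is the mixed bias property \cite{rsr}, and related rate conditions for the WATE are given in \cite{wly}. Double robustness has also been explained abstractly, through moment conditions that are affine in the nuisance functions \cite{chern} and through convexity \cite{ying}.

In this paper, we use affinity in the data, which is visible in the formula of the estimator. Given the covariates, the summand is a function $F(A,Y(0),Y(1))$ of the treatment and the counterfactual outcomes, and its conditional mean is the same function evaluated at their conditional means. Either correct model places this point where the value of $F$ is evident. The estimator is never split into terms, no weighting identity is needed, and the bias is never calculated. Conditioning on the covariates is common to the earlier proofs, and the relevance of affinity is known from the work just cited. Our contribution is only the shorter argument.

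Section 2 sets out the assumptions and states the results, numbered as in \cite{taofu}. Section 3 gives two examples showing why the conventions implicit in \cite{taofu} are needed. Section 4 compares the proof with the earlier ones. The proof of the main theorem is the first paragraph of the Appendix.

\section{Weighted average treatment effect (WATE)}

\subsection{Definition and identifiability}

We observe $n$ independent copies of $(Y,A,\X)$, consisting of an outcome, a treatment $A\in\{0,1\}$ and covariates. The counterfactual outcomes are $Y(0)$ and $Y(1)$. Write $\pi=\Pr(A=1|\X)$ and $m_j=E(Y|A=j,\X)$. For a target function $h=h(\X)$, the WATE is
\[
\tau_h=\frac{E[h\{Y(1)-Y(0)\}]}{E(h)}.
\]
For these quantities to be defined, we suppose that each $Y(j)$ has a finite mean given $\X$, that $h$ and $h\{Y(1)-Y(0)\}$ are integrable, and that $E(h)\neq0$. The identifying assumptions are the usual ones:
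\begin{enumerate}
\item Consistency: $Y=AY(1)+(1-A)Y(0)$.
\item Strong ignorability: $A$ and $(Y(0),Y(1))$ are independent given $\X$.
\item Positivity: $0<\pi<1$ almost surely.
\end{enumerate}
They give $m_j=E\{Y(j)|A=j,\X\}=E\{Y(j)|\X\}$.

Let $p=\pi(\X,\alpha)\in(0,1)$, $\mu_j=m_j(\X,\beta)$ and, when needed, $h(\X,\gamma)$ be working models. Their parameters form a vector $\theta$, with an estimator $\hat\theta$ converging in probability to some $\theta^*$. A model is correctly specified if it equals the true function at $\theta^*$. All estimators proposed in \cite{taofu} have the form
\begin{equation}\label{est}
\frac{\sum_iN_i(\hat\theta)}{\sum_iW_i(\hat\theta)},
\end{equation}
where, for suitable $a$ and $b$, $W(\theta)=a+bA$ and
\begin{equation}\label{N}
N(\theta)=(a+bA)(\mu_1-\mu_0)+(a+bp)\left\{\frac{A}{p}(Y-\mu_1)-\frac{1-A}{1-p}(Y-\mu_0)\right\}.
\end{equation}
From here on, quantities written without a parameter are evaluated at $\theta^*$.

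Tao and Fu calculate expectations and conclude that the estimator converges. This step presumes that $N$ and $W$ are integrable and that, in probability,
\begin{equation}\label{L}\tag{L}
n^{-1}\sum_iN_i(\hat\theta)\to E(N),\qquad n^{-1}\sum_iW_i(\hat\theta)\to E(W).
\end{equation}
We state the results under \eqref{L} so as to assume no more than they do. In the Appendix, we prove \eqref{L} under the customary regularity condition that, on a neighborhood of $\theta^*$, $N(\theta)$ and $W(\theta)$ are almost surely continuous and are bounded in absolute value by an integrable random variable. That proof does not require either model to be correct.

\subsection{Estimation of the WATE with a correctly specified target function}

The AIPW estimator $\hat\tau_h^A$ is \eqref{est} with $a=h(\X,\gamma)$ and $b=0$. The IPW estimator $\hat\tau_h^I$ has two forms. The unnormalized form is $\hat\tau_h^A$ with $\mu_0=\mu_1=0$. The normalized form is the difference between the weighted means of $Y$ in the two arms, with fitted weights $h/p$ for the treated and $h/(1-p)$ for the controls.

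\begin{theorem}[Tao and Fu]\label{thm1}
Suppose that Assumptions 1--3 and \eqref{L} hold and that $h(\X,\gamma)$ is correctly specified.
\begin{enumerate}
\item \textbf{Double robustness}: if $p=\pi$ or $(\mu_0,\mu_1)=(m_0,m_1)$, then $\hat\tau_h^A\to\tau_h$ in probability.
\item \textbf{Improved efficiency}: if both models are correct, then with the parameters held at $\theta^*$, the asymptotic variance of $\hat\tau_h^A$ is at most that of either form of $\hat\tau_h^I$.
\end{enumerate}
\end{theorem}

The first property is covered by the proof of Theorem \ref{thm3} in the Appendix, which allows $a$ and $b$ to depend on $\X$. That proof shows that, under either correct model,
\begin{equation}\label{key}
E(N|\X)=h(m_1-m_0).
\end{equation}

For the second property, take $p=\pi$ and let $U_\mu=N-\tau_hh$, formed with any pair $\mu=(\mu_0,\mu_1)$. By the central limit theorem and Slutsky's theorem, each estimator has asymptotic variance $\mathrm{var}(U_\mu)/\{E(h)\}^2$, with $\mu=m$ for AIPW and $\mu=0$ for unnormalized IPW. For normalized IPW, centering each weighted mean at its limit gives the same expression with the constants $\mu_j=E\{hY(j)\}/E(h)$.

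It thus suffices to compare $U_m$ with an arbitrary $U_\mu$ of finite variance. By \eqref{N} and \eqref{key},
\begin{align*}
U_\mu-E(U_\mu|A,\X)&=h\left\{\frac{A}{\pi}(Y-m_1)-\frac{1-A}{1-\pi}(Y-m_0)\right\},\\
E(U_\mu|\X)&=h(m_1-m_0-\tau_h).
\end{align*}
The right sides add up to $U_m$. Hence $U_m=U_\mu-D$, where $D=E(U_\mu|A,\X)-E(U_\mu|\X)$. As $D$ is a function of $(A,\X)$ with mean zero given $\X$, we have $E(U_\mu D)=E(D^2)$, and therefore
\[
\mathrm{var}(U_m)=\mathrm{var}(U_\mu)-E(D^2).
\]
This proves the second property, with strict improvement unless $D=0$ almost surely.

\textbf{Remark}. The last step is the projection argument of Robins \emph{et al.} \cite{rrz}. It replaces the explicit variance formula in \cite{taofu}, which likewise holds the parameters fixed. Section 3 shows that the comparison can fail if they are estimated in an arbitrary way.

\subsection{Estimation of the WATE with a target function linear in the propensity score}

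The ATT and ATC have target functions that inherit any error in the propensity score model. Their estimators are \eqref{est} with $(a,b)=(0,1)$ and $(a,b)=(1,-1)$, for which \eqref{N} reduces, respectively, to
\begin{equation}\label{att}
N=\frac{A-p}{1-p}(Y-\mu_0)\qquad\text{and}\qquad N=\frac{A-p}{p}(Y-\mu_1).
\end{equation}

\begin{prop}[Tao and Fu]\label{prop2}
Suppose that Assumptions 1--3 and \eqref{L} hold. The ATT estimator is consistent if $p=\pi$ or $\mu_0=m_0$. The ATC estimator is consistent if $p=\pi$ or $\mu_1=m_1$.
\end{prop}

Each expression in \eqref{att} omits one outcome model, which we may therefore take to be correct. So Proposition \ref{prop2} is a special case of the main theorem, in which $\hat\tau_h^{DR}$ denotes \eqref{est} with arbitrary known constants $a$ and $b$.

\begin{theorem}[Tao and Fu]\label{thm3}
Suppose that Assumptions 1--3 and \eqref{L} hold and that $h=a+b\pi$. If $p=\pi$ or $(\mu_0,\mu_1)=(m_0,m_1)$, then $\hat\tau_h^{DR}\to\tau_h$ in probability.
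\end{theorem}

The proof is given in the Appendix. Once $N$ is integrable, condition \eqref{L} is also necessary for the conclusion, so nothing is lost by assuming it. Indeed, $n^{-1}\sum_i(a+bA_i)\to E(h)$ in any case, and consistency then forces $n^{-1}\sum_iN_i(\hat\theta)\to\tau_hE(h)$, which equals $E(N)$ by \eqref{key}.

\section{Examples}

In both examples, $A$ is a fair coin independent of $(X,Y(0),Y(1))$, $Y(0)=0$, $h=1$ and $\tau_h=0$.

The first example shows that Assumptions 1--3 alone do not imply consistency. Let $X$ be uniform on $(0,1)$ and let $Y(1)$ be an independent standard normal variable. Take $(a,b)=(1,0)$, the correct outcome model $\mu_0=\mu_1=0$ and the wrong propensity score $p=X^2$. Then $\hat\tau_h^{DR}=n^{-1}\sum_iA_iY_i/X_i^2$. Given the treatments and covariates, this is a centered normal variable with standard deviation at least $n/(nM)^2$, where $M$ is the smallest covariate value among the treated. Since $nM$ is bounded in probability, the estimator diverges.

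The second example shows that the efficiency comparison does not extend to every consistent $\hat\gamma$. Let $S$ be the sign of a standard normal covariate and let $Y(1)=2S$. Take $\pi$ and $m$ as known, and use $h(X,\gamma)=1+\gamma S$ with $\hat\gamma=-n^{-1}\sum_iS_i(2A_i-1)$, which tends to the true value $0$. With bars denoting sample means, the averaged numerator of $\hat\tau_h^A$ is $2\bar S+2\hat\gamma$, while that of either form of $\hat\tau_h^I$ is $2\bar S+2\hat\gamma(2\bar A-1)$. The averaged denominators tend to $1$, and $S$ and $S(2A-1)$ are uncorrelated with unit variance. The asymptotic variances are therefore $8$ for AIPW and $4$ for IPW.

\section{Discussion}

We have obtained all three double robustness statements of \cite{taofu} from one substitution. The original proof of Theorem \ref{thm3} evaluates four expectations, and Theorem \ref{thm1} is derived there separately, one arm at a time. A proof by factorization needs the same conditioning step as ours and, in addition, the algebra that brings the bias into the form
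\[
E(N|\X)-h(m_1-m_0)=(\pi-p)\left\{\frac{a(m_1-\mu_1)}{p}+\frac{(a+b)(m_0-\mu_0)}{1-p}\right\}.
\]
For consistency, this formula serves only to exhibit two sets on which the bias vanishes, and both can be seen in \eqref{N} as it stands. The earlier proofs are already short, so the saving is modest: it is the removal of their algebraic step.

The product formula remains the appropriate tool when both models are only approximately correct and a rate of convergence is wanted \cite{rsr,wly}. Our argument does not give such rates. It would be of interest to carry it over to treatments assigned in several stages, where the factorization is considerably longer.

\section*{Appendix}

\emph{Proof of Theorem \ref{thm3}.} Condition on $\X$, so that $a$, $b$, $p$, $\mu_0$ and $\mu_1$ are numbers, and regard \eqref{N} as a function of the treatment and the outcomes:
\[
F(t,y_0,y_1)=(a+bt)(\mu_1-\mu_0)+(a+bp)\left\{\frac{t}{p}(y_1-\mu_1)-\frac{1-t}{1-p}(y_0-\mu_0)\right\}.
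\]
If $t=p$, both fractions equal one. If $(y_0,y_1)=(\mu_0,\mu_1)$, the braces vanish. Either way, $F(t,y_0,y_1)=(a+bt)(y_1-y_0)$. Now $N=F(A,Y(0),Y(1))$ by Assumption 1. The function $F$ is affine in $t$ and affine in $(y_0,y_1)$, and these two arguments are independent by Assumption 2, so each may be replaced by its mean:
\[
E(N|\X)=F(\pi,m_0,m_1)=(a+b\pi)(m_1-m_0),
\]
the last equality because $\pi=p$ or $(m_0,m_1)=(\mu_0,\mu_1)$. Thus $E(N)=E[h\{Y(1)-Y(0)\}]$ and $E(W)=E(h)$, and by \eqref{L} the estimator converges to their ratio $\tau_h$. $\Box$

\medskip
\emph{Proof of \eqref{L} under the regularity condition of Section 2.1.} The argument is standard (cf.\ \cite[Lemma 4.3]{nm}). Let $G$ be $N$ or $W$, and let $\omega_\delta=\sup_{|\theta-\theta^*|\le\delta}|G(\theta)-G(\theta^*)|$. By continuity and dominated convergence, $E(\omega_\delta)\to0$ as $\delta\to0$. For $\varepsilon>0$, Markov's inequality gives
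\[
\Pr\left[\Big|n^{-1}\sum_i\{G_i(\hat\theta)-G_i(\theta^*)\}\Big|>\varepsilon\right]\le\Pr(|\hat\theta-\theta^*|>\delta)+\frac{E(\omega_\delta)}{\varepsilon}.
\]
Letting $n\to\infty$ and then $\delta\to0$ shows that the left side tends to zero. The law of large numbers for $G_i(\theta^*)$ now gives \eqref{L}. $\Box$

\end{document}
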